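\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ox}{\overline{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}

\title{The PDHG Algorithm beyond Bilinear Coupling:\\
A Sharp Step Size and the Role of the Dimension}
\author{Claude}
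\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{primal-dual hybrid gradient} (\texttt{PDHG}) algorithm consists of two proximal steps and an extrapolation. It makes sense for general convex-concave functions, but its classical analysis needs a bilinear coupling, and Li and Shi asked how it behaves without one. Let $L$ be the Lipschitz constant of the dual gradient of the coupling with respect to the primal variable. We prove that, in finite dimension, the unmodified algorithm converges from every initial point to a saddle point, if one exists, whenever the step sizes satisfy $\tau\sigma L^2<1$. The averaged gap and the squared last-iterate residual are $O(1/N)$. No differentiability in the primal variable and no bound on the curvature in either variable is needed. The condition is exact: periodic orbits occur as soon as $\tau\sigma L^2\ge1$, whereas the bilinear threshold is $4/3$. Finite dimension is also necessary. For every step size, however small, the constant in the residual bound must grow exponentially with the dimension, the worst dimension-free rate of the squared residual is $N^{-1+\Theta(\tau\sigma L^2)}$, and in Hilbert space the iterates can be unbounded. The convergence proof combines a monotonicity identity for the residual with a count of the slow rotations that a monotone operator on $\R^n$ can support.
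\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimation problems in statistics and imaging, with the generalized \texttt{Lasso}~\citep{tt11} as a standard example, minimize a sum $f(x)+g(Fx)$ of convex functions. Conjugating $g$ gives a minimax problem whose two variables interact only through $\ip{Fx}{y}$. This structure is lost under modest changes of the model. Convex constraints $c(x)\le0$ lead to the coupling $\ip{c(x)}{y}$ with $y\ge0$, and the worst case of several convex losses leads to the same coupling with $y$ in a simplex. The map $c$ is often not even differentiable. We therefore consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\ \Phi(x,y):=f(x)+H(x,y)-g^\star(y),
\end{equation}
where $\Phi$ is convex in $x$ and concave in $y$. With step size $s>0$, the \textit{primal-dual hybrid gradient} (\texttt{PDHG}) algorithm of Chambolle and Pock~\citep{cp11} reads
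\begin{subequations}\label{eq:pdhg}
\begin{align}
x_{k+1}&=\argmin_x\Big\{f(x)+H(x,y_k)+\frac1{2s}\|x-x_k\|^2\Big\},\label{eq:pdhg-x}\\
\ox_{k+1}&=2x_{k+1}-x_k,\label{eq:pdhg-bar}\\
y_{k+1}&=\argmax_y\Big\{H(\ox_{k+1},y)-g^\star(y)-\frac1{2s}\|y-y_k\|^2\Big\}.\label{eq:pdhg-y}
\end{align}
\end{subequations}

For $H(x,y)=\ip{Fx}{y}$, this is a proximal point method in a fixed metric~\citep{hy12}. It converges when $s\|F\|<1$, with an averaged gap of order $1/N$~\citep{cp11,cp16}, and convergence persists up to the sharp bound $s^2\|F\|^2<4/3$~\citep{hmxy22,bug23}. Without the extrapolation~\eqref{eq:pdhg-bar} it becomes the proximal Arrow--Hurwicz algorithm, which can cycle~\citep{hyy14}. Li and Shi~\citep{ls24} interpreted these cycles as orbits of a symplectic Euler scheme and \texttt{PDHG} as the implicit discretization of a high-resolution ODE. From the monotonicity of its numerical error they derived an $O(1/N)$ bound on the squared steps. They closed by asking about the behavior of \texttt{PDHG} when the coupling is not quadratic.

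Existing results for such couplings follow two routes. The first changes the algorithm. Hamedani and Aybat~\citep{ha21} and Bo\c{t}, Csetnek and Sedlmayer~\citep{bcs23} extrapolate the dual gradient in place of the iterate, and recent methods add convex combination steps~\citep{llc26,lll26}. The setting of~\citep{bcs23} is the closest to ours: the coupling may be nonsmooth in $x$, but $\nabla_yH$ must be Lipschitz in both variables. The second route, taken by Valkonen~\citep{v14} and by Clason, Mazurenko and Valkonen~\citep{cmv21}, keeps the extrapolated iterate, linearizes a smooth and possibly nonconvex coupling, and proves local convergence. In the same spirit, the reflected gradient method of Malitsky~\citep{m15} evaluates a monotone operator at an extrapolated point, with a step limited by the Lipschitz constant of the whole operator. An attraction of bilinear \texttt{PDHG} is that its step size depends on the strength of the coupling and on nothing else. The natural measure of this strength for~\eqref{eq:problem} is a constant $L$ with
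\begin{equation}\label{eq:cross}
\|\nabla_yH(x,y)-\nabla_yH(x',y)\|\le L\|x-x'\|.
\end{equation}
This suggests two questions which, to our knowledge, have not been answered.
\begin{tcolorbox}
\begin{itemize}
\item Does \texttt{PDHG} converge on every convex-concave problem under a condition on $sL$ alone, and if so, under which one?
\item Which parts of the bilinear theory depend on bilinearity?
\end{itemize}
\end{tcolorbox}

\subsection{The prediction error: a perturbation of the implicit scheme}

For a general coupling, the matrix $F$ in the high-resolution ODE of~\citep{ls24} becomes the mixed Hessian of $H$. The metric then moves with the trajectory, and the derivative of the usual Lyapunov function contains third derivatives of $H$. These terms can be absorbed if $s$ is small relative to the curvature of $H$, but not under~\eqref{eq:cross} alone.

We return to an observation in~\citep{cp11}: the point $\ox_k$ is a prediction of $x_{k+1}$. If the prediction were exact, the staggered pairs $(x_{k+1},y_k)$ would follow the implicit Euler scheme for the descent-ascent flow. The error of the prediction is a second difference of the iterates. Second differences are also what the implicit scheme dissipates from its \emph{residual}, so the residual decreases when $sL\le1$. This makes the errors square summable. Convergence of the iterates calls for summable errors~\citep{r76}, and inexact proximal methods with weaker error control usually add a correction step~\citep{ss99}. \texttt{PDHG} has no such step. We show that its errors are nevertheless summable, for a reason that is special to finite dimension.

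\subsection{Overview of contributions}

Let $\kappa=sL$ and $n=d_1+d_2$.
\begin{itemize}
\item[(1)] If $\kappa<1$, then \texttt{PDHG} converges to a saddle point. The averaged gap and the squared last-iterate residual are $O(1/N)$, with a factor $(2n)^{Cn}$, where $C$ depends only on $\kappa$ (Theorem~\ref{thm:main}). Both are also $O(N^{-1+\kappa^2})$ uniformly in the dimension (Theorem~\ref{thm:free}). If $H$ is smooth in $x$, the rate $O(1/N)$ is dimension free, and the smoothness affects the constant but not the step size (Theorem~\ref{thm:smooth}).

\item[(2)] The condition $\kappa<1$ is exact. For every $\kappa\ge1$ there is a problem with $d_1=d_2=2$ on which \texttt{PDHG} follows a periodic Arrow--Hurwicz orbit. For $\kappa>1$ the function $\Phi$ can be taken real valued and $C^\infty$ (Theorem~\ref{thm:cycle}).

\item[(3)] For every $\kappa\in(0,1)$ there are $C^\infty$ convex-concave problems of dimension $O(\log N)$ on which the bilinear bounds on the iterates and on their steps fail by a factor of order $N^{c\kappa^2}$ (Theorem~\ref{thm:growth}). Thus neither the exponential dependence on $n$ nor the loss of order $\kappa^2$ in the exponent can be removed from the residual bounds in~(1). In Hilbert space, no step size guarantees even weak convergence (Corollary~\ref{cor:hilbert}).

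\item[(4)] The results extend to two step sizes with $\kappa^2=\tau\sigma L^2$. On strongly convex-concave problems \texttt{PDHG} has the optimal linear rate, and the convergence of the iterates extends to two-block monotone inclusions (Section~\ref{sec:general}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean for vectors and spectral for matrices. We write $z=(x,y)$ and $\mathcal D=\dom f\times\dom g^\star$. For $z',z\in\mathcal D$ the gap is
\[
\G(z',z)=\Phi(x',y)-\Phi(x,y').
\]
It is antisymmetric. A point $z^\star\in\mathcal D$ is a saddle point exactly when $\G(z,z^\star)\ge0$ for all $z\in\mathcal D$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $f$ and $g^\star$ are proper, closed and convex, and $H:\R^{d_1}\times\R^{d_2}\to\R$ is continuous. Moreover:
\begin{itemize}
\item[(a)] $f+H(\cdot,y)$ is convex for each $y\in\dom g^\star$;
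\item[(b)] $H(x,\cdot)$ is concave and differentiable for each $x\in\R^{d_1}$, and~\eqref{eq:cross} holds for all $x,x'\in\R^{d_1}$ and $y\in\dom g^\star$;
\item[(c)] $\Phi$ has a saddle point $z^\star=(x^\star,y^\star)$.
\end{itemize}
\end{assumption}

In particular, $\G(\cdot,z)$ is convex on $\mathcal D$. We start from any $x_0\in\R^{d_1}$ and $y_0\in\dom g^\star$. The subproblems in~\eqref{eq:pdhg} then have unique solutions, and we put $R=\|(x_0,y_0)-z^\star\|$.

Replacing $\Phi$ by $s\Phi$, we normalize
\[
s=1,\qquad L=\kappa .
\]
To return to the original problem, divide each bound on $\G$ by $s$. By the mean value theorem and~\eqref{eq:cross},
\begin{equation}\label{eq:mixed}
|H(x,y)-H(x',y)-H(x,y')+H(x',y')|\le\kappa\|x-x'\|\,\|y-y'\|
\qquad(y,y'\in\dom g^\star).
\end{equation}

\section{Perspective from the implicit scheme: monotonicity}\label{sec:mono}

Let $z_k=(x_{k+1},y_k)\in\mathcal D$ for $k\ge0$. For $k\ge1$ define the step, the prediction error and the residual by
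\[
\Delta_k=z_{k-1}-z_k,\qquad
e_k=\big(0,\ \nabla_yH(\ox_k,y_k)-\nabla_yH(x_{k+1},y_k)\big),\qquad
v_k=\Delta_k+e_k,
\]
and put $r_k=\|v_k\|$. The optimality conditions for~\eqref{eq:pdhg-x} and~\eqref{eq:pdhg-y} say that
\[
v_k\in\partial\big[\Phi(\cdot,y_k)\big](x_{k+1})\times\partial\big[-\Phi(x_{k+1},\cdot)\big](y_k).
\]
So $r_k$ bounds the violation of the saddle point conditions at $z_k$. Adding the two subgradient inequalities gives
\begin{equation}\label{eq:gap}
\G(z_k,z)\le\ip{v_k}{z_k-z}\qquad(z\in\mathcal D).
\end{equation}
Since $\G$ is antisymmetric and $z^\star$ is a saddle point, it follows that
\begin{equation}\label{eq:monotone}
\ip{v_k-v_l}{z_k-z_l}\ge0,\qquad \ip{v_k}{z_k-z^\star}\ge0\qquad(k,l\ge1).
\end{equation}
For $k\ge2$ we introduce the \emph{numerical error}
\[
a_k=\|\Delta_k-v_{k-1}\|,
\]
which compares the actual step with an explicit Euler step. Residuals have served as potentials for extragradient and reflected gradient methods~\citep{glg22,coz22,cz23}, and the steps play this role for bilinear \texttt{PDHG} in~\citep{ls24}. The next lemma provides such a potential under~\eqref{eq:cross} alone.

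\begin{lemma}\label{lem:mono}
Let $\kappa\le1$. For every $k\ge2$,
\begin{equation}\label{eq:errors}
\|\ox_k-x_{k+1}\|\le a_k,\qquad\|e_k\|\le\kappa a_k,\qquad\|v_k-v_{k-1}\|\le2a_k,
\end{equation}
and
\begin{equation}\label{eq:mono}
r_{k-1}^2-r_k^2\ \ge\ 2\ip{v_{k-1}-v_k}{\Delta_k}+(1-\kappa^2)a_k^2\ \ge\ (1-\kappa^2)a_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
The primal component of $\Delta_k-v_{k-1}$ is $(x_k-x_{k+1})-(x_{k-1}-x_k)=\ox_k-x_{k+1}$. Together with~\eqref{eq:cross} and $v_k=\Delta_k+e_k$, this gives~\eqref{eq:errors}. Next,
\[
a_k^2-\|e_k\|^2=\|v_{k-1}-\Delta_k\|^2-\|v_k-\Delta_k\|^2
=r_{k-1}^2-r_k^2-2\ip{v_{k-1}-v_k}{\Delta_k}.
\]
The left side is at least $(1-\kappa^2)a_k^2$, and the inner product is nonnegative by~\eqref{eq:monotone}.
\end{proof}

When $\kappa<1$, the residual controls the steps of the algorithm:
\begin{equation}\label{eq:steps}
\|x_{N+1}-x_N\|\le r_N,\qquad
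\|y_{N+1}-y_N\|\le r_{N+1}+\kappa a_{N+1}\le\frac{2r_N}{\sqrt{1-\kappa^2}} .
\end{equation}
Our estimates will be expressed through $R_1=\|z_1-z^\star\|+r_1$, which is controlled by the initial distance.

\begin{lemma}\label{lem:start}
If $\kappa\le1$, then $R_1\le33R$.
\end{lemma}

\begin{proof}
Add the inequalities
\[
\Phi(x_{k+1},y_k)-\Phi(x^\star,y_k)\le\ip{x_k-x_{k+1}}{x_{k+1}-x^\star},\qquad
\Phi(x^\star,y^\star)-\Phi(x_{k+1},y^\star)\le0,
\]
and apply~\eqref{eq:mixed}. This gives $\|x_{k+1}-x^\star\|\le\|x_k-x^\star\|+\|y_k-y^\star\|$. The same argument for the dual step gives $\|y_{k+1}-y^\star\|\le\|y_k-y^\star\|+\|\ox_{k+1}-x^\star\|$. Hence $x_1,\ox_1,y_1,x_2$ lie within $2R,5R,6R,8R$ of the corresponding component of $z^\star$. Thus $\|z_1-z^\star\|\le10R$, $\|e_1\|\le13R$, and $r_1\le(10^2+20^2)^{1/2}R\le23R$.
\end{proof}

\section{Convergence rates of PDHG}\label{sec:rates}

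Throughout this section $\kappa<1$, and $\widehat z_N=\frac1N\sum_{k=2}^{N+1}z_k$. Since $z_k+v_k=z_{k-1}+e_k$, we have for every $z\in\R^n$ and $k\ge2$
\begin{equation}\label{eq:fejer}
\|z_k-z\|^2+r_k^2+2\ip{v_k}{z_k-z}\le\big(\|z_{k-1}-z\|+\kappa a_k\big)^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:drift}
\|z_k-z^\star\|\le\|z_{k-1}-z^\star\|+a_k .
\end{equation}

\subsection{Dimension-free rates}

For a weight $T>0$ consider the Lyapunov function
\[
\E_k(z,T)=\|z_k-z\|^2+\frac{T}{1-\kappa^2}\,r_k^2 .
\]

\begin{lemma}\label{lem:lyap}
For all $k\ge2$, $z\in\R^n$ and $T>0$,
\[
\E_k(z,T+1)+2\ip{v_k}{z_k-z}\le\Big(1+\frac{\kappa^2}{T}\Big)\E_{k-1}(z,T).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the right side of~\eqref{eq:fejer} is at most $(1+\kappa^2/T)(\|z_{k-1}-z\|^2+Ta_k^2)$. Insert $a_k^2\le(r_{k-1}^2-r_k^2)/(1-\kappa^2)$ and move $r_k^2$ to the left. Its coefficient becomes $1+(T+\kappa^2)/(1-\kappa^2)=(T+1)/(1-\kappa^2)$.
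\end{proof}

\begin{theorem}\label{thm:free}
For all $N\ge1$ and $z\in\mathcal D$,
\[
r_N^2\le\frac{3R_1^2}{N^{1-\kappa^2}},\qquad
\G(\widehat z_N,z)\le\frac{3}{N^{1-\kappa^2}}\Big(\frac{R_1^2}{1-\kappa^2}+\|z-z^\star\|^2\Big).
\]
\end{theorem}

\begin{proof}
Let $P_N=\prod_{t=1}^{N-1}(1+\kappa^2/t)$, so that $P_N\le P_{N+1}\le3N^{\kappa^2}$. Lemma~\ref{lem:lyap} with $T=k-1$ and~\eqref{eq:monotone} give $\E_N(z^\star,N)\le P_NR_1^2/(1-\kappa^2)$. This proves the first bound. It also shows that $\E_t(z,t)\le2P_tA$, where $A=R_1^2/(1-\kappa^2)+\|z-z^\star\|^2$. Summing the lemma and using~\eqref{eq:gap} and $P_{t+1}-P_t=\kappa^2P_t/t$, we obtain
\[
2\sum_{k=2}^{N+1}\G(z_k,z)\le\E_1(z,1)+\sum_{t=1}^N\frac{\kappa^2}{t}\E_t(z,t)\le2AP_{N+1}.
\]
Jensen's inequality finishes the proof.
\end{proof}

\subsection{Summability of the numerical error}

Lemma~\ref{lem:lyap} allows $\|z_N-z^\star\|$ to grow like $N^{\kappa^2/2}$. To exclude growth, we group the iterations by the size of the residual. A group can accumulate a large numerical error only if it is long, and then the iterates must rotate to stay in a bounded region. Monotonicity forces rotations of very different speeds into almost orthogonal directions, and $\R^n$ has room for only $O(n)$ of these.

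\begin{lemma}\label{lem:sum}
There is a constant $C$, depending only on $\kappa$, such that $\sum_{k\ge2}a_k\le(2n)^{Cn}R_1$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $\kappa$ and may change from line to line. Translate so that $z^\star=0$. If $r_k=0$, then all later numerical errors vanish, so we may assume $r_1>0$. For $j\ge0$ set
\[
b_j=2^{-j}r_1,\qquad I_j=\{k\ge1:\ b_j/2<r_k\le b_j\},\qquad t_j=|I_j| .
\]
Each $I_j$ is a possibly empty interval, and it is finite by Theorem~\ref{thm:free}. Put
\[
\rho_j=b_j\sqrt{t_j},\qquad D_{-1}=R_1,\qquad D_j=D_{j-1}+\rho_j,\qquad\theta_j=\rho_j/D_j\in[0,1).
\]
By Cauchy--Schwarz and~\eqref{eq:mono},
\begin{equation}\label{eq:block}
\sum_{k\in I_j}a_{k+1}\le C\rho_j .
\end{equation}
It therefore suffices to bound $\sup_jD_j$. By~\eqref{eq:drift}, we have $\|z_k\|\le CD_j$ for $k\in I_j$, and $\|z_k\|\le CD_{j-1}$ for the first index $k$ of $I_j$.

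\medskip\noindent\textit{Step 1: one block increases $D_j$ by at most a constant factor.}
Since $\kappa<1$, we can fix $\delta>0$, depending only on $\kappa$, with $3(1+1/\delta)^{\kappa^2}\delta\le1/8$. If $\delta t_j<1$, then $\rho_j\le\delta^{-1/2}R_1$. Otherwise, iterate Lemma~\ref{lem:lyap} with $z=0$ from the first to the last index of $I_j$, starting with the weight $T=\delta t_j\ge1$. The product of the factors is at most $3(1+1/\delta)^{\kappa^2}$, and the final weight is at least $t_j$. Hence
\[
\tfrac14\rho_j^2\le3(1+1/\delta)^{\kappa^2}\big(CD_{j-1}^2+\delta\rho_j^2\big).
\]
In both cases $\rho_j\le CD_{j-1}$. Thus $D_j\le CD_{j-1}$, and
\begin{equation}\label{eq:ratio}
\frac{D_j}{D_{j-1}}=1+\theta_j\frac{D_j}{D_{j-1}}\le1+C\theta_j .
\end{equation}

\noindent\textit{Step 2: residuals are almost orthogonal to later positions.}
Let $i<j$, with $I_i$ and $I_j$ nonempty. We claim that
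\begin{equation}\label{eq:orth}
\avg_{k\in I_i}|\ip{v_k}{z_l}|\le CD_j\Big(\frac{D_i}{t_i}+b_j\Big)\qquad(l\in I_j),
\end{equation}
where $\avg$ denotes the arithmetic mean. Sum~\eqref{eq:fejer} with $z=0$, and also the identity $v_k=z_{k-1}-z_k+e_k$, over all indices of $I_i$ except the first. Using~\eqref{eq:block}, and $r_k\le R_1\le D_i$ for the first index, we get
\[
\sum_{k\in I_i}\ip{v_k}{z_k}\le CD_i^2,\qquad\Big\|\sum_{k\in I_i}v_k\Big\|\le CD_i .
\]
By~\eqref{eq:monotone},
\[
\ip{v_k}{z_l}\le\ip{v_k}{z_k}+\ip{v_l}{z_l-z_k}\le\ip{v_k}{z_k}+Cb_jD_j,
\]
and the right side is nonnegative. Since $|u|=2\max\{u,0\}-u$ for real $u$, it follows that
\[
\sum_{k\in I_i}|\ip{v_k}{z_l}|\le CD_i^2+Ct_ib_jD_j+CD_iD_j .
\]
This proves~\eqref{eq:orth}.

\medskip\noindent\textit{Step 3: residuals of well separated long blocks are almost orthogonal.}
Let $I_j'$ consist of the first $\lceil t_j/2\rceil$ indices of $I_j$, and let $h$ be an integer with $1\le h\le t_j/2$. For $l\in I_j'$ we have $l+h\in I_j$ and $z_l-z_{l+h}=\sum_{k=l+1}^{l+h}(v_k-e_k)$. So~\eqref{eq:errors} and~\eqref{eq:block} give
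\[
\avg_{l\in I_j'}\Big\|v_l-\frac{z_l-z_{l+h}}h\Big\|
\le\avg_{l\in I_j'}\ 3\sum_{k=l+1}^{l+h}a_k\le\frac{Chb_j}{\sqrt{t_j}} .
\]
Combining this with~\eqref{eq:orth}, we obtain
\begin{equation}\label{eq:angle}
\avg_{k\in I_i',\ l\in I_j'}\frac{|\ip{v_k}{v_l}|}{r_kr_l}
\le\frac{Ch}{\sqrt{t_j}}+\frac{CD_j}{hb_j}\Big(\frac{D_i}{t_ib_i}+2^{i-j}\Big).
\end{equation}
Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1/8]$, and let $m=\lceil\log_2(\varepsilon^{-2}\theta^{-3})\rceil$. Suppose that
\begin{equation}\label{eq:pair}
\theta_i\ge\theta,\qquad\theta_j\ge\theta,\qquad i\ge m,\qquad j-i\ge m .
\end{equation}
Then $\sqrt{t_i}=\theta_iD_i/b_i\ge\theta2^m$, and likewise $\sqrt{t_j}\ge\theta2^m\ge\varepsilon^{-2}$. Take $h=\lceil\varepsilon\sqrt{t_j}\rceil\le2\varepsilon\sqrt{t_j}\le t_j/2$. We have
\[
\frac{D_j}{hb_j}\le\frac1{\varepsilon\theta},\qquad
\frac{D_i}{t_ib_i}=\frac1{\theta_i\sqrt{t_i}}\le\frac{2^{-m}}{\theta^2}.
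\]
Hence the right side of~\eqref{eq:angle} is at most $C_0\varepsilon$, where $C_0\ge1$ depends only on $\kappa$.

\medskip\noindent\textit{Step 4: counting the long blocks.}
Choose $\varepsilon=1/(8C_0n)$. For a nonempty block let $S_j=\avg_{l\in I_j'}v_lv_l^\top/r_l^2$. This matrix is positive semidefinite with trace one, so $\tr S_j^2\le1$. Under~\eqref{eq:pair}, Step 3 gives $\tr(S_iS_j)\le1/(8n)$. Suppose that $2n$ indices satisfied~\eqref{eq:pair} pairwise, and let $S$ be the sum of their matrices. Then
\[
4n^2=(\tr S)^2\le n\tr S^2\le n\Big(2n+\frac{4n^2}{8n}\Big)<4n^2,
\]
a contradiction. So each residue class modulo $m$ contains at most $2n-1$ indices $j\ge m$ with $\theta_j\ge\theta$. Therefore
\[
\#\{j:\theta_j\ge\theta\}\le2nm\le Cn\log(2n/\theta).
\]
Integrating over $\theta\in(0,1)$ gives $\sum_j\theta_j\le Cn\log(2n)$. By~\eqref{eq:ratio}, $\sup_jD_j\le(2n)^{Cn}R_1$.
\end{proof}

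\subsection{Convergence of the iterates}

Once the errors are summable, the argument of Rockafellar~\citep{r76} for the inexact proximal point method applies, and we arrive at the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\kappa=sL<1$. Then the \texttt{PDHG} iterates $(x_k,y_k)$ converge to a saddle point of $\Phi$. Moreover, with $\Gamma=(2n)^{Cn}$ and $C$ depending only on $\kappa$, for all $N\ge1$ and $z\in\mathcal D$,
\begin{align}
r_N^2+\|x_{N+1}-x_N\|^2+\|y_{N+1}-y_N\|^2&\le\frac{\Gamma R^2}{N},\label{eq:main-last}\\
\G(\widehat z_N,z)&\le\frac{\Gamma R^2+3\|z-z^\star\|^2}{N}.\label{eq:main-avg}
\end{align}
\end{theorem}

\begin{proof}
Let $M=\|z-z^\star\|+R_1+\sum_{k\ge2}a_k$. By~\eqref{eq:drift}, $\|z_{k-1}-z\|+a_k\le M$. Summing~\eqref{eq:fejer} gives
\[
\sum_{k=2}^{N+1}\big(r_k^2+2\ip{v_k}{z_k-z}\big)\le\|z_1-z\|^2+2M\sum_{k\ge2}a_k\le3M^2 .
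\]
Now~\eqref{eq:main-avg} follows from~\eqref{eq:gap}, Jensen's inequality, and Lemmas~\ref{lem:start} and~\ref{lem:sum}. Taking $z=z^\star$ and using the monotonicity of $r_k$ and~\eqref{eq:steps} gives~\eqref{eq:main-last}.

The sequence $z_k$ is bounded, so it has a cluster point $z_\infty$. Since $v_k\to0$, inequality~\eqref{eq:gap}, the continuity of $H$ and the lower semicontinuity of $f$ and $g^\star$ show that $z_\infty\in\mathcal D$ and that $\G(z_\infty,z)\le0$ for all $z\in\mathcal D$. Thus $z_\infty$ is a saddle point, and~\eqref{eq:drift} holds with $z_\infty$ in place of $z^\star$. Hence $\limsup_l\|z_l-z_\infty\|\le\|z_k-z_\infty\|+\sum_{l>k}a_l$ for every $k\ge1$, which forces $z_k\to z_\infty$.
\end{proof}

If $\Phi(\cdot,y^\star)$ is $\mu$-strongly convex, then $\frac\mu2\|\widehat x_N-x^\star\|^2\le\G(\widehat z_N,z^\star)$. So the $O(1/N)$ estimate of~\citep{ls24} for the primal average also holds for general couplings.

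\subsection{Smooth couplings}

When $H$ is smooth in $x$, its curvature can replace the dimension in the constant. The step size condition does not change.

\begin{theorem}\label{thm:smooth}
Let $\kappa<1$, and suppose that, after the normalization $s=1$, the function $H(\cdot,y)$ has a $\beta$-Lipschitz gradient for each $y\in\dom g^\star$. Then, with an absolute constant $C$,
\[
r_N^2\le\frac{C(1+\beta)^2R^2}{(1-\kappa^2)N},\qquad
\G(\widehat z_N,z)\le\frac1N\Big(\frac{C(1+\beta)^2R^2}{1-\kappa^2}+2\|z-z^\star\|^2\Big)\quad(z\in\mathcal D).
\]
\end{theorem}

\begin{proof}
Fix $z\in\mathcal D$ and put $h_k=H(\cdot,y_k)-H(\cdot,y)$, $\xi_k=\nabla h_k(x_{k+1})$ and $p_k=x_k-x_{k+1}$. Let $k\ge2$. By smoothness and~\eqref{eq:mixed},
\[
\|\xi_k\|\le\|y_k-y\|,\qquad\|\xi_k-\xi_{k-1}\|\le(1+2\beta)\|\Delta_k\|.
\]
Recall that $\ox_k-x_{k+1}=p_k-p_{k-1}$ has norm at most $a_k$. The subgradient inequalities for the two proximal steps give
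\[
\G(z_k,z)\le\ip{\Delta_k}{z_k-z}+h_k(\ox_k)-h_k(x_{k+1})
\le\ip{\Delta_k}{z_k-z}+\ip{\xi_k}{p_k-p_{k-1}}+\beta a_k^2 .
\]
The vector $p_k-\xi_k$ is a subgradient of the convex function $f+H(\cdot,y)$ at $x_{k+1}$. Monotonicity of its subdifferential gives $-\ip{\xi_k-\xi_{k-1}}{p_k}\le-\ip{p_k-p_{k-1}}{p_k}\le a_k\|\Delta_k\|$. Therefore
\begin{align*}
\ip{\xi_k}{p_k-p_{k-1}}
&=\ip{\xi_k}{p_k}-\ip{\xi_{k-1}}{p_{k-1}}-\ip{\xi_k-\xi_{k-1}}{p_k}+\ip{\xi_k-\xi_{k-1}}{p_k-p_{k-1}}\\
&\le\ip{\xi_k}{p_k}-\ip{\xi_{k-1}}{p_{k-1}}+\tfrac14\|\Delta_k\|^2+4(1+\beta)^2a_k^2 .
\end{align*}
Define
\[
V_k=\tfrac12\|z_k-z\|^2-\ip{\xi_k}{p_k}+\frac{5(1+\beta)^2}{1-\kappa^2}\,r_k^2\ \ge\ 0 .
\]
Using $2\ip{\Delta_k}{z_k-z}=\|z_{k-1}-z\|^2-\|z_k-z\|^2-\|\Delta_k\|^2$ and~\eqref{eq:mono}, we find
\[
V_k+\G(z_k,z)+\tfrac14\|\Delta_k\|^2\le V_{k-1}.
\]
Since $V_1\le\|z_1-z\|^2+6(1+\beta)^2r_1^2/(1-\kappa^2)$, summation and Lemma~\ref{lem:start} give the gap bound. For $z=z^\star$, the inequality $r_k^2\le2\|\Delta_k\|^2+2a_k^2$ gives $\sum_{k\ge2}r_k^2\le8V_1+2r_1^2/(1-\kappa^2)$. The residual bound follows because $r_k$ is nonincreasing.
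\end{proof}

\section{Counterexamples}\label{sec:counter}

The dual step evaluates the coupling at $\ox_k$, which can lie outside the convex hull of all primal iterates. There we can alter the coupling, and restore convexity, without affecting any primal step.

\begin{lemma}\label{lem:hide}
Let $f$ be a $C^\infty$ convex function with $\nabla f(0)=0$, let $F$ be a matrix, and let $(x_k,y_k)_{k=0}^N$ satisfy
\begin{equation}\label{eq:forced}
x_{k-1}-x_k=\nabla f(x_k)+F^\top y_{k-1},\qquad y_k-y_{k-1}=F\ox_k+w_k\qquad(1\le k\le N).
\end{equation}
Suppose that the closed balls $B_k$ with centers $\ox_k=2x_k-x_{k-1}$ and radii $\delta_k>0$ are disjoint from each other and from $Q=\operatorname{conv}\{0,x_0,\dots,x_N\}$, and that $\|w_k\|<\ell\delta_k$. Then there is a $C^\infty$ convex-concave function $\Phi:\R^{d_1}\times\R^{d_2}\to\R$, with a saddle point at the origin and $\|\nabla^2_{xy}\Phi\|\le\|F\|+\ell$ everywhere, on which \texttt{PDHG} with $s=1$ generates these points.
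\end{lemma}

\begin{proof}
Choose smooth functions $\varphi_k$ supported in $B_k$ with $\varphi_k(\ox_k)=1$ and $\|w_k\|\,\|\nabla\varphi_k\|\le\ell$. The map $b=\sum_k\varphi_kw_k$ is $\ell$-Lipschitz, vanishes near $Q$, and satisfies $b(\ox_k)=w_k$. Fix $M>\max_k\|y_k\|$ and a smooth, compactly supported, $1$-Lipschitz radial map $P$ with $P(y)=y$ for $\|y\|\le2M$.

Let $\chi:\R\to[0,\infty)$ be smooth and convex, zero on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$. The compact convex sets $Q$ and $B_k$ are strictly separated, so some closed ball, with center $o_k$ and radius $\varrho_k$, contains $Q$ and misses $B_k$. The convex function $\psi(x)=\sum_k\chi(\|x-o_k\|^2-\varrho_k^2)$ vanishes on $Q$ and has a positive definite Hessian on $\bigcup_kB_k$. Set
\[
\Phi(x,y)=f(x)+\ip{Fx}{y}+\ip{b(x)}{P(y)}+\Lambda\psi(x)-\Lambda\chi(\|y\|^2-M^2).
\]
The Hessian of $\ip{b(x)}{P(y)}$ is bounded. Its $xx$ block vanishes unless $x\in\bigcup_kB_k$, and its $yy$ block vanishes unless $y$ lies in a compact subset of $\{\|y\|\ge2M\}$. So $\Phi$ is convex-concave for large $\Lambda$. Its mixed Hessian has norm at most $\|F\|+\ell$. Finally, $\nabla_x\Phi=\nabla f(x)+F^\top y$ for $x\in Q$, and $\nabla_y\Phi=Fx+b(x)$ for $\|y\|\le M$. Hence $\nabla\Phi(0,0)=0$, and~\eqref{eq:forced} are the optimality conditions of~\eqref{eq:pdhg}.
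\end{proof}

\subsection{Periodic behavior at and above the threshold}

In the next examples the nonlinearity cancels the extrapolation, and the cycles studied in~\citep{hyy14,ls24} reappear.

\begin{theorem}\label{thm:cycle}
For every $\kappa\ge1$ there is a problem satisfying Assumption~\ref{ass}, with $d_1=d_2=2$ and $sL=\kappa$, on which \texttt{PDHG} has a nonconstant periodic orbit. If $\kappa>1$, then $\Phi$ can be chosen real valued, convex-concave and $C^\infty$ on $\R^2\times\R^2$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. For an integer $N\ge6$ let $\zeta=\exp(2\pi\mathrm i/N)$, $\lambda=|1-\zeta|$, and
\[
x_k=\zeta^k,\qquad y_k=(1-\zeta)\zeta^k/\lambda .
\]
Then $x_{k-1}-x_k=\lambda y_{k-1}$ and $y_k-y_{k-1}=\lambda x_k$, which is the Arrow--Hurwicz iteration for $\lambda\ip xy$. So~\eqref{eq:forced} holds with $f=0$, $F=\lambda I$ and $w_k=\lambda(x_{k-1}-x_k)$. Here $|w_k|=\lambda^2$, and
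\[
|\ox_k|=\sqrt{1+2\lambda^2}>1+\lambda^2-\lambda^4 .
\]
Distinct points $\ox_k$ are at least $\lambda$ apart. For large $N$, Lemma~\ref{lem:hide} thus applies with $\delta_k=\lambda^2-\lambda^4$ and $\ell=1/(1-2\lambda^2)$. As $N\to\infty$ we have $\|F\|+\ell\to1$. Since $(x_N,y_N)=(x_0,y_0)$, this settles the case $\kappa>1$.

For $\kappa=1$ take $N=6$, so that $\lambda=1$ and $\ox_k=x_k+x_{k+1}$. Define $c(x)=x$ on the closed unit disc and $c(\ox_k)=x_k$. For $|x|\le1$,
\[
|\ox_k-x|^2-|x_k-x|^2=2-2\ip{x_{k+1}}x\ge0,
\]
and $|\ox_k-\ox_l|=\sqrt3\,|x_k-x_l|$. So $c$ is $1$-Lipschitz. By Kirszbraun's theorem~\citep{k34}, it extends to a $1$-Lipschitz map of $\R^2$ into itself. Let $f$ be the indicator of the disc, $H(x,y)=\ip{c(x)}y$ and $g^\star=0$. Assumption~\ref{ass} holds with $L=1$ and $z^\star=0$, and $(x_k,y_k)$ is an orbit of \texttt{PDHG} with $s=1$.
\end{proof}

\subsection{Dependence on the dimension}

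Below the threshold the residual tends to zero, so every rotation decays. While it decays, however, its prediction errors can feed many slower rotations at once. Repeating this transfer produces growth.

\begin{theorem}\label{thm:growth}
There is an absolute constant $c>0$ with the following property. Let $\kappa\in(0,1)$, let $J$ be a sufficiently large integer, and let $N=16^J$. There are a $C^\infty$ convex-concave function $\Phi$ in dimension $n=5(J+1)$, with $\|\nabla_{xy}^2\Phi\|\le\kappa$ and a saddle point at the origin, and an initial point of norm $R>0$, for which \texttt{PDHG} with $s=1$ satisfies
\[
\min\big\{\|x_N\|,\ \sqrt N\,\|x_{N+1}-x_N\|\big\}\ \ge\ c\,\kappa\,N^{c\kappa^2}R .
\]
\end{theorem}

\begin{proof}
Here $c$ and $C$ denote positive absolute constants, and $\alpha\in(0,1/2]$ will be chosen at the end. We label the iterates by $t=4^J+k$ with $0\le k\le N+1$. Let $j(t)$ be the integer with $4^{j(t)}\le t<4^{j(t)+1}$. Then $j(t)$ and $j(t+1)$ lie in $\{J,\dots,2J\}$. The variables are $x=(u,\eta)\in\mathbb C^{J+1}\times\R^{J+1}$ and $y\in\mathbb C^{J+1}$, with coordinates indexed by $j=J,\dots,2J$. Put
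\[
\omega_j=2^{-j},\qquad K=\operatorname{diag}(\omega_j),\qquad Fx=Ku .
\]
Note that $1/t\le\omega_j$ for every $j$ and $t$ under consideration.

\medskip\noindent\textit{Step 1: the rotations.}
Let $\zeta_j=\exp(-\gamma_j+\mathrm i\phi_j)$ be the root in the upper half plane of
\[
(1+\omega_j^2)\zeta^2-(2-\omega_j^2)\zeta+(1-\omega_j^2)=0 .
\]
Then $|\zeta_j|^2=(1-\omega_j^2)/(1+\omega_j^2)$ and $\zeta_j=1+\mathrm i\omega_j+O(\omega_j^2)$. For large $J$ we therefore have $\omega_j^2\le\gamma_j\le2\omega_j^2$ and $\omega_j/2\le\phi_j\le2\omega_j$. Define
\[
u_t^j=(\omega_jt)^\alpha\zeta_j^{\,t},\qquad
y_t^j=\frac{u_t^j-(1+\omega_j^2)u_{t+1}^j}{\omega_j},\qquad
w_t=y_t-y_{t-1}-K\overline u_t,
\]
where $\overline u_t=2u_t-u_{t-1}$. Then $|y_t^j|\le C|u_t^j|$. The equation for $\zeta_j$ gives
\begin{align}
-\omega_jw_t^j&=u_{t+1}^j-\overline u_t^j+\omega_j^2\big(u_{t+1}^j+u_t^j-u_{t-1}^j\big)\label{eq:second}\\
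&=\omega_j^\alpha\zeta_j^{\,t}(1+\omega_j^2)\Big[\zeta_j\big((t+1)^\alpha-t^\alpha\big)-\overline{\zeta_j}\big(t^\alpha-(t-1)^\alpha\big)\Big],\nonumber
\end{align}
where $\overline{\zeta_j}$ is the complex conjugate. The bracket has modulus at most $C\alpha t^{\alpha-1}(\omega_j+1/t)$, so $|w_t^j|\le C\alpha|u_t^j|/t$. Also
\[
\|u_t\|^2\le t^\alpha\sum_j(4^{-j}t)^\alpha\exp(-2\cdot4^{-j}t)\le Ct^\alpha/\alpha,
\]
because the terms with $4^{-j}t\le1$ are dominated by a geometric series of ratio $4^{-\alpha}$ and the others have a bounded sum. Hence
\begin{equation}\label{eq:size}
\|u_t\|+\|y_t\|\le C\alpha^{-1/2}t^{\alpha/2},\qquad\|w_t\|\le C\sqrt\alpha\,t^{\alpha/2-1}.
\end{equation}

\noindent\textit{Step 2: separation.}
Let $t<t'$ and $j=j(t)$, so that $1\le\omega_j^2t<4$. We claim that
\begin{equation}\label{eq:sep}
|u_t^j|\ge ct^{\alpha/2},\qquad|u_{t'}^j|\le|u_t^j|,\qquad|u_t^j-u_{t'}^j|\ge c\,\omega_j|u_t^j| .
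\end{equation}
The first bound holds because $\gamma_jt\le8$. With $h=t'-t$, the ratio $u_{t'}^j/u_t^j$ has argument $h\phi_j$ and modulus at most $\exp(h\alpha/t-h\gamma_j)\le\exp(-h\omega_j^2/2)$. If $h\le1/(2\omega_j)$, the argument lies in $[\omega_j/2,1]$. Otherwise the modulus is at most $\exp(-\omega_j/4)$. In either case the ratio is at distance at least $c\,\omega_j$ from $1$, which proves~\eqref{eq:sep}. In particular,
\begin{equation}\label{eq:sepK}
\|K(u_t-u_{t'})\|\ge ct^{\alpha/2-1},\qquad\|Ku_t\|\ge ct^{\alpha/2-1}.
\end{equation}
By~\eqref{eq:second}, $|\overline u_t^j-u_{t+1}^j|\le C\omega_j^2|u_{t+1}^j|$ for every $j$ and $t$. Applying~\eqref{eq:sep} to $t+1<t'+1$, we obtain for large $J$
\begin{equation}\label{eq:sepbar}
\|\overline u_t-\overline u_{t'}\|\ge ct^{(\alpha-1)/2}.
\end{equation}

\noindent\textit{Step 3: moving the extrapolated points out of the convex hull.}
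Let $\varepsilon_j=c_04^{j(\alpha/2-1)}$, where $c_0>0$ is a small absolute constant. Let $\eta_t$ have the entry $(-1)^t\varepsilon_{j(t)}$ in coordinate $j(t)$ and zeros elsewhere. Put $x_t=(u_t,\eta_t)$ and $\delta_t=\varepsilon_{j(t)}/2$. On the convex hull of $0$ and all $x_t$ we have $|\eta^j|\le\varepsilon_j$, whereas coordinate $j(t)$ of $2\eta_t-\eta_{t-1}$ has modulus at least $2\varepsilon_{j(t)}$. So the balls with centers $\ox_t$ and radii $\delta_t$ miss this hull. Since $\delta_t\le Cc_0t^{\alpha/2-1}$, they are pairwise disjoint by~\eqref{eq:sepbar}.

\medskip\noindent\textit{Step 4: the function $f$.}
For $t>4^J$ consider the affine functions
\[
A_t(u,\eta)=\tfrac12\|Ku_t\|^2+\ip{K^2u_t}{u-u_t}+\ip{\eta_{t-1}-\eta_t}{\eta-\eta_t}.
\]
For $t'\ne t$,
\[
A_{t'}(x_{t'})-A_t(x_{t'})=\tfrac12\|K(u_t-u_{t'})\|^2-\ip{\eta_{t-1}-\eta_t}{\eta_{t'}-\eta_t}.
\]
The inner product is at most $Cc_0^2\min\{t,t'\}^{\alpha-2}$. By~\eqref{eq:sepK}, the difference is positive if $c_0$ is small. In the same way $A_t(0)=-\frac12\|Ku_t\|^2-\ip{\eta_{t-1}-\eta_t}{\eta_t}<0$, while $A_t(x_t)>0$. Thus $\max\{0,\max_tA_t\}$ equals $A_t$ near $x_t$ and vanishes near the origin. Convolution with a narrow mollifier gives a $C^\infty$ convex function $f\ge0$ with
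\[
f(0)=0,\qquad\nabla f(x_t)=(K^2u_t,\ \eta_{t-1}-\eta_t).
\]
By the definitions of $y_t$ and $w_t$, equations~\eqref{eq:forced} hold.

\medskip\noindent\textit{Step 5: conclusion.}
We have $\delta_t\ge\frac12c_0t^{\alpha/2-1}$. Take $\alpha=c_1\kappa^2$ with a small absolute constant $c_1$. Then~\eqref{eq:size} gives $\|w_t\|<\frac\kappa2\delta_t$, and $\|F\|=2^{-J}\le\kappa/2$ for large $J$. Lemma~\ref{lem:hide} provides $\Phi$. At the initial time $t=\sqrt N$, \eqref{eq:size} gives $R\le C\alpha^{-1/2}N^{\alpha/4}$. At $t=\sqrt N+N$ we have $\omega_{j(t)}=N^{-1/2}$, and~\eqref{eq:sep} gives $\|x_t\|\ge cN^{\alpha/2}$ and $\sqrt N\|x_{t+1}-x_t\|\ge cN^{\alpha/2}$. Both are at least $c\sqrt\alpha\,N^{\alpha/4}R$.
\end{proof}

Since $N=16^{n/5-1}$, the best constant $\Gamma$ in~\eqref{eq:main-last} lies between $\exp(c\kappa^2n)$ and $(2n)^{Cn}$ for large $n$. Likewise, the best dimension-free exponent for $r_N^2$ lies between $-1+c\kappa^2$ and $-1+\kappa^2$. In infinite dimension, convergence itself fails.

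\begin{corollary}\label{cor:hilbert}
For every $\kappa\in(0,1)$ there is a problem on a pair of separable Hilbert spaces that satisfies Assumption~\ref{ass} with $sL=\kappa$ and has an unbounded \texttt{PDHG} orbit.
\end{corollary}

\begin{proof}
In an example from Theorem~\ref{thm:growth}, restrict $y$ to the ball $\|y\|\le M$ from the proof of Lemma~\ref{lem:hide}. The iterates up to index $N$ do not change. The problem now consists of a convex function $f+\Lambda\psi\ge0$ that vanishes at $0$, the indicator of a ball, and the coupling $\ip{Fx+b(x)}y$. The map $F+b$ is $\kappa$-Lipschitz and vanishes at $0$. The rescaling $\Phi\mapsto\vartheta^2\Phi(\cdot/\vartheta)$ preserves these properties and multiplies the iterates by $\vartheta$. For each $i\ge1$ we can thus choose an example with $R=2^{-i}$ and an iterate of norm at least $2^i$. The orthogonal sum of these examples satisfies Assumption~\ref{ass}, and \texttt{PDHG} acts on each summand separately.
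\end{proof}

\section{Extension: Two step sizes and monotone inclusions}\label{sec:general}

Now use a step size $\tau$ in~\eqref{eq:pdhg-x} and a step size $\sigma$ in~\eqref{eq:pdhg-y}. The substitution $x=\sqrt\tau\,x'$, $y=\sqrt\sigma\,y'$ turns this into \texttt{PDHG} with unit steps and $\kappa=\sqrt{\tau\sigma}\,L$. All preceding results apply in the new variables, in which we continue to measure $r_k$. In particular, Theorems~\ref{thm:main} and~\ref{thm:cycle} give the following characterization.

\begin{theorem}\label{thm:iff}
Let $\tau,\sigma,L>0$. The \texttt{PDHG} iterates converge to a saddle point for every finite-dimensional problem satisfying Assumption~\ref{ass} and every initial point if and only if $\tau\sigma L^2<1$.
\end{theorem}

Under strong convexity and concavity, the dimension plays no role.

\begin{theorem}\label{thm:linear}
Suppose that $L>0$ and that, on $\mathcal D$, the function $\Phi$ is $\mu_1$-strongly convex in $x$ and $\mu_2$-strongly concave in $y$. Choose $\tau\sigma L^2=1/2$ and $\tau\mu_1=\sigma\mu_2$. Then
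\[
r_k^2\le\Big(1-\frac1{2+L/\sqrt{2\mu_1\mu_2}}\Big)r_{k-1}^2\qquad(k\ge2).
\]
\end{theorem}

\begin{proof}
In the new variables both moduli equal $\mu=\sqrt{\mu_1\mu_2}/(\sqrt2L)$. The left side of~\eqref{eq:gap} can be increased by $\frac\mu2\|z_k-z\|^2$, so $\ip{v_{k-1}-v_k}{\Delta_k}\ge\mu\|\Delta_k\|^2$. By Cauchy--Schwarz and~\eqref{eq:mono},
\[
r_k^2\le\Big(\|\Delta_k\|+\frac{a_k}{\sqrt2}\Big)^2
\le\Big(\frac1{2\mu}+1\Big)\Big(2\mu\|\Delta_k\|^2+\frac{a_k^2}2\Big)
\le\Big(\frac1{2\mu}+1\Big)(r_{k-1}^2-r_k^2).
\]
Rearranging gives the claim.
\end{proof}

The resulting complexity is $O\big((1+L/\sqrt{\mu_1\mu_2})\log(1/\epsilon)\big)$. It matches the lower bound of Zhang, Hong and Zhang~\citep{zhz22} for proximal methods, which already holds for bilinear couplings.

Finally, the convergence of the iterates does not need a saddle function. The next statement covers, for instance, monotone two-player games that are not zero-sum.

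\begin{theorem}\label{thm:inclusion}
Let $G(x,y)=A(x,y)\times\big(B(y)+h(x,y)\big)$ be a monotone operator on $\R^{d_1}\times\R^{d_2}$ that has a closed graph and a zero. Here $A$ and $B$ may be set valued, and $h(\cdot,y)$ is $L$-Lipschitz on $\R^{d_1}$ for each $y$. If $\tau\sigma L^2<1$, then every sequence satisfying
\[
x_k-x_{k+1}\in\tau A(x_{k+1},y_k),\qquad
y_k-y_{k+1}\in\sigma\big(B(y_{k+1})+h(2x_{k+1}-x_k,y_{k+1})\big)
\]
converges to a zero of $G$.
\end{theorem}

\begin{proof}
Rescale to unit steps and put $e_k=(0,\,h(x_{k+1},y_k)-h(\ox_k,y_k))$. Then $v_k=\Delta_k+e_k\in G(z_k)$, so~\eqref{eq:monotone} holds for every zero $z^\star$. Lemmas~\ref{lem:mono}, \ref{lem:lyap} and~\ref{lem:sum} and the residual bound of Theorem~\ref{thm:free} use only~\eqref{eq:monotone} and $\|e_k\|\le\kappa\|\ox_k-x_{k+1}\|$. Hence $v_k\to0$, $\sum_ka_k<\infty$, and $z_k$ is bounded. Its cluster points are zeros of $G$ because the graph is closed, and~\eqref{eq:drift} gives convergence as in Theorem~\ref{thm:main}.
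\end{proof}

\section{Conclusion and discussion}

In finite dimension, \texttt{PDHG} converges on general convex-concave problems under the classical condition $\tau\sigma L^2<1$, and it keeps the classical orders of convergence. This answers the question of Li and Shi. Two features of the bilinear theory do not carry over. The range $1\le\tau\sigma L^2<4/3$ is lost, and so is the stability of the iterates uniformly in the dimension. By Corollary~\ref{cor:hilbert}, no argument that is valid in every Hilbert space can prove Theorem~\ref{thm:main}.

Two quantitative gaps remain. We have located the dimension-free exponent of the squared residual only between $-1+c\kappa^2$ and $-1+\kappa^2$. For fixed $\kappa$, our upper and lower bounds on $\log\Gamma$ differ by a factor of order $\log n$. In addition, our lower bound concerns the iterates and their steps, and we do not know whether the averaged gap also loses a power of $N$. Since Lemma~\ref{lem:sum} uses only monotonicity and the decrease of the residual, it may apply to other prediction-based splitting methods that lack Fej\'er monotonicity.

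\end{document}
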